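# Trace-Norm Asymptotics: the exact sample threshold of convex multi-task learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when trace-norm minimization, the standard convex method for learning a shared linear representation, exactly recovers a family of regression tasks that each have fewer samples than dimensions. Take Gaussian features in $\mathbb R^d$, a representation of rank $r$, and a growing number of tasks. Recovery succeeds above $2r+1-r(r+1)/d$ samples per task and fails below. With $n$ samples per task, a constant factor above this threshold, the number of tasks that is necessary and sufficient is of order $(rd/n)^{1+2/(n-r-1)}$. We also locate the phase transition of general convex penalties under task-by-task measurements. For the trace norm with balanced tasks and superlogarithmic rank, it coincides with the transition for dense Gaussian measurements. Finally, we compute the limiting risk under label noise, which does not depend on $d$. The proofs apply the many-client asymptotics of personalized federated learning to a dual certificate.

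## 1 Introduction

In multi-task learning, each of $m$ clients holds a small dataset $(X_j,y_j)\in\mathbb R^{n\times d}\times\mathbb R^n$ and wants to estimate its own parameter $\theta_j^\star\in\mathbb R^d$. When $n<d$, no client can do so alone. The usual remedy is to assume that $\Theta^\star=[\theta_1^\star,\dots,\theta_m^\star]$ has small rank $r$ and to use the trace norm as a convex proxy for rank [AEP08]. Without noise, this gives the program

$$
\underset{\Theta=[\theta_1,\dots,\theta_m]}{\text{minimize}}\quad \|\Theta\|_*\qquad\text{subject to}\quad X_j\theta_j=y_j,\quad j\in[m]. \tag{1}
$$

How much data does (1) need? If every measurement mixed all entries of $\Theta^\star$ with Gaussian weights, the answer would be known, including the constant [OH10, ALMT14]. Here each measurement involves a single column. The restricted isometry property then fails, and much less is known.

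Boursier, Konobeev and Flammarion [BKF22] gave the first estimation bound for trace-norm regularization with $n<d$. For bounded parameters and noise variance $\sigma^2$, their squared error per client is, up to logarithms,

$$
\sigma^2\frac rn\Big(1+\frac{d^2}{nm}\Big)+\frac{rd}{n^2}\Big(1+\frac dm\Big). \tag{2}
$$

The second term remains when $\sigma=0$, and it is informative only when $n\gtrsim\sqrt{rd}$. They suspected that (2) is loose and that the estimator is comparable to an oracle that knows the shared subspace. To our knowledge, it has remained open whether (1) recovers $\Theta^\star$ from a number of samples per client that is independent of $d$, and where its threshold lies. We answer both questions for Gaussian features.

**Contributions:**

1. **Exact threshold** (Sec. 3.1): As $m\to\infty$, program (1) succeeds if $n>2r+1-r(r+1)/d$ and fails if the inequality is reversed.
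2. **Number of clients** (Sec. 3.2): We determine the required $m$ up to constants. It matches a parameter count when $n\gtrsim\log d$, and it is polynomially larger when $n$ is bounded.
3. **Full transition curve** (Secs. 4.1 and 4.2): We give a threshold formula for general convex penalties and evaluate it for the trace norm.
4. **Exact risk under noise** (Sec. 4.3): With many clients, trace-norm regularization becomes ridge regression on the true subspace. For $n\gg r$, its worst-case risk is about twice that of the oracle.

Our approach comes from Cheng, Chadha and Duchi [CCD21], who compare personalization methods by letting the number of overparameterized clients grow. In their analysis the coupling between clients is a sum of independent terms, which concentrates. What remains is one client's minimum-norm or ridge regression, whose risk can be computed exactly. We carry out this reduction in the dual of (1). Each client must supply one column of an optimality certificate, and its cheapest column turns out to be a minimum-norm interpolant of pure noise. The variance of that interpolant determines the threshold.

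**Related Work.** Rohde and Tsybakov [RT11] analyze the trace norm under an isometry condition that requires $n\ge d$. Excess risk bounds that allow small $n$ [PM13] do not yield exact recovery. Guarantees with few samples per task are available for other estimators, including spectral and nonconvex methods [TJJ21, TJNO21, NV23, NSXY24, DDF26] and convex programs built on different norms [SLJR19]. Those results give rates and sample sizes up to constants or logarithms, and they do not concern (1).

Sharp transitions for dense Gaussian measurements go back to Gordon's comparison inequality [Gor88]; see [OH10, CRPW12, DGM13, Sto13, ALMT14, TOH15]. They extend to matrices with independent entries of equal variance [OT18], a class that excludes the block-diagonal design of (1). Akhtiamov et al. [ABG+24] extend Gordon's inequality to independent blocks of rows. We instead apply the classical inequality to one client at a time, in the manner of Lindeberg's replacement method. Our use of an approximate least-squares certificate follows the matrix completion literature [CR09, Gro11].

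## 2 The Linear Model

Client $j$ observes $y_j=X_j\theta_j^\star$. Noise enters only in Section 4.3.

**Assumption 1.** The entries of $X_1,\dots,X_m$ are independent $N(0,1)$ variables. The matrix $\Theta^\star$ is fixed, has rank $r$, and has no zero column.

We take $1\le r<n<d$. For $n\ge d$ each client succeeds alone, and for $n\le r$ almost every $r$-dimensional subspace fits the data. We say that a program *succeeds* if $\Theta^\star$ is its unique solution, and that it *fails* if $\Theta^\star$ is not a solution.

**Definition 1.** Let $\Theta^\star=USV^T$ be a compact singular value decomposition, and let $v_j\in\mathbb R^r$ be the $j$th row of $V$. The *leverage* of client $j$ is $\ell_j=\|v_j\|^2$, so that $\sum_j\ell_j=r$. We write $\ell=\max_j\ell_j$ and call $\mu=m\ell/r\ge1$ the *coherence*.

Small coherence means that no direction of the representation depends on only a few clients. Our noiseless results place no condition on the singular values in $S$.

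## 3 Exact recovery with many clients

### 3.1 Samples per client

Define

$$
n_\star=2r+1-\frac{r(r+1)}{d}.
$$

**Theorem 1.** *Let Assumption 1 hold. Fix $d,n,r$, and let $m\to\infty$ with $\mu=o(\sqrt m)$.*

1. *If $n>n_\star$, then (1) succeeds with probability tending to one.*
2. *If $n<n_\star$, then (1) fails with probability tending to one.*

*In particular, when $d>r(r+1)$, having $2r+1$ samples per client is necessary and sufficient.*

The coherence condition holds almost surely if the $\theta_j^\star$ are drawn i.i.d. from a distribution with finite fourth moments that spans an $r$-dimensional subspace.

The formula arises as follows. An optimality certificate is a subgradient $Y$ of the trace norm whose $j$th column lies in the row space of $X_j$ and satisfies $U^TY_j=v_j$. Consider the shortest possible component of $Y_j$ orthogonal to $U$. It is a minimum-norm interpolant with $d-n$ equations, $d-r$ unknowns and noise variance $\ell_j$. Its mean squared length is $\ell_j(d-n)/(n-r-1)$, which is the finite-sample form of the variance $\sigma^2/(\gamma-1)$ in [HMRT22, CCD21]. These components are independent and isotropic, so the matrix they form has squared operator norm tending to

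$$
\Lambda=\frac{r(d-n)}{(d-r)(n-r-1)}, \tag{3}
$$

where $\Lambda=\infty$ if $n=r+1$. A subgradient needs this norm to be at most one. Rearranging (3) shows that $\Lambda<1$ exactly when $n>n_\star$, and $\Lambda>1$ exactly when $n<n_\star$.

### 3.2 Number of clients

Theorem 1 does not say how large $m$ must be. The next result is nonasymptotic and gives matching bounds.

**Theorem 2.** *For all $\varepsilon,\eta\in(0,1)$ and $\mu_0\ge1$ there are constants $c,C>0$ with the following property. Let Assumption 1 hold with $\mu\le\mu_0$ and $(2+\varepsilon)r+1\le n\le d/2$, and set*

$$
m_\star=\Big(\frac{rd}{n}\Big)^{1+\frac{2}{n-r-1}}.
$$

*If $m\ge Cm_\star$, then (1) succeeds with probability at least $1-\eta$. If $m\le cm_\star$, then it fails with probability at least $1-\eta$.*

For $n\gtrsim\log d$ we have $m_\star\asymp rd/n$. The total sample size $nm$ is then of the order of the $r(d+m-r)$ parameters of $\Theta^\star$.

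For bounded $n$ the requirement is superlinear in $d$. For example, $r=1$ and $n=4$ require order $d^2$ clients. The cause is that a single client with a nearly singular $X_jU$ rules out every certificate.

## 4 Proportional Asymptotics and Noisy Labels

### 4.1 General convex penalties

When $m$ is comparable to $d$, the clients' contributions no longer average to a multiple of the identity. We can still reduce to one client by holding all the others fixed. This argument applies with any convex $f:\mathbb R^{d\times m}\to\mathbb R$ in place of the trace norm.

**Definition 2.** For a standard Gaussian matrix $H=[h_1,\dots,h_m]\in\mathbb R^{d\times m}$, let

$$
\kappa(H)=\inf_{Y\in\partial f(\Theta^\star)}\ \max_{j\in[m]}\ \operatorname{dist}(h_j,\mathbb R_+Y_j),\qquad \omega=\mathbb E\,\kappa(H).
$$

**Theorem 3.** *Let the $X_j$ be as in Assumption 1, and suppose that no $Y\in\partial f(\Theta^\star)$ has a zero column. Consider minimizing $f$ under the constraints of (1). For every $t>0$:*

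1. *If $\sqrt n\ge\omega+3t+1$, the program succeeds with probability at least $1-3me^{-t^2/4}$.*
2. *If $\sqrt n\le\omega-3t$, it fails with probability at least $1-3me^{-t^2/4}$.*

The transition is therefore sharp, at $n=\omega^2$, whenever $\omega^2\gg\log m$. For dense measurements, the corresponding quantity is the distance from all of $H$ to the cone of subgradients. Definition 2 differs in two ways: each client chooses its own scaling, and the worst client decides the outcome.

The hypothesis on columns holds for the trace norm, because $U^TY_j=v_j\ne0$. Theorem 3 needs no incoherence.

### 4.2 Balanced clients

Let $s_1\ge s_2\ge\cdots$ be the singular values of a $(d-r)\times(m-r)$ standard Gaussian matrix, and put

$$
\delta=\mathbb E\min_{\tau\ge0}\Big\{r(d+m-r)+r\tau^2+\sum_i(s_i-\tau)_+^2\Big\}. \tag{4}
$$

To leading order, this is the number of dense Gaussian measurements that trace-norm minimization requires [OH10, ALMT14].

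**Theorem 4.** *Let Assumption 1 hold along a sequence with $m\to\infty$, $d=O(m)$, $\limsup r/m<1$, $r/\log m\to\infty$, and $\max_j|m\ell_j/r-1|\to0$. Then, for the trace norm, $m\omega^2/\delta\to1$. Consequently, for each fixed $\varepsilon>0$ and with probability tending to one, (1) succeeds if $nm\ge(1+\varepsilon)\delta$ and fails if $nm\le(1-\varepsilon)\delta$.*

For i.i.d. centered Gaussian tasks the leverages are $\mathrm{Beta}(\frac r2,\frac{m-r}2)$ variables, so the balance condition holds with probability tending to one. The theorem allows the rank to be proportional to $d$. For $r=o(d)$, the Marchenko–Pastur law reduces the threshold to

$$
n\sim2r\Big(1+\sqrt{d/m}+d/m\Big).
$$

This is $6r$ at $m=d$, and it decreases to $2r$ as clients are added.

### 4.3 Trace-norm regularization

Now let $y_j=X_j\theta_j^\star+\xi_j$, where the noise entries are i.i.d. with mean zero and variance $\sigma^2>0$. Let $\theta_j^\star=Uc_j$ for a fixed $U$ with orthonormal columns, where the $c_j$ are i.i.d. with $\mathbb E\,c_jc_j^T=\beta^2I_r$. Features, noise and tasks are independent. Consider

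$$
\hat\Theta\in\arg\min_\Theta\ \frac12\sum_{j=1}^m\|X_j\theta_j-y_j\|^2+\lambda\sqrt m\,\|\Theta\|_*. \tag{5}
$$

Write $A_j=X_jU$, and let $s$ be a uniformly chosen eigenvalue of $A_1^TA_1$. Let $a$ be the smallest nonnegative number such that

$$
\phi(a):=\mathbb E\,\frac{\beta^2s^2+\sigma^2s}{(1+as)^2}\le\lambda^2.
$$

**Theorem 5.** *Fix $d,n,r$ with $n\ge\max\{2r+2,r+4\}$. Fix $\lambda>0$ with $\lambda^2\ge\lambda_0^2:=\sigma^2n\frac{n-r-1}{n-2r-1}$. As $m\to\infty$, almost surely, each $\hat\theta_j$ converges to the oracle ridge estimator $aU(I+aA_j^TA_j)^{-1}A_j^Ty_j$, and*

$$
\frac1m\|\hat\Theta-\Theta^\star\|_F^2\ \to\ \mathcal R(\beta):=r\,\mathbb E\,\frac{\beta^2+\sigma^2a^2s}{(1+as)^2}.
$$

*At $\lambda=\lambda_0$,*

$$
\sup_{\beta>0}\mathcal R(\beta)=\frac{\sigma^2r}{n-r-1}+\frac{\sigma^2r\,n(n-1)}{(n-r)(n-r-3)(n-2r-1)}. \tag{6}
$$

### 4.4 Comparison to natural baselines

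Least squares on the known subspace has risk $\sigma^2r/(n-r-1)$, which is the first term of (6). The second term is asymptotically equal to the first as $n/r\to\infty$. Thus the comparison with the oracle anticipated in [BKF22] holds in this limit, with a factor of two and no counterpart of the term $rd/n^2$ in (2).

Dense Gaussian measurements provide a second baseline. Theorem 4 gives conditions under which keeping measurements local costs nothing to leading order. The equivalence can break down in three ways:

- For fixed $d$ and $r$, we have $\delta/m\to2r-r^2/d$, which is smaller than $n_\star$ by $1-r/d$.
- For bounded $n$, Theorem 2 requires a superlinear number of clients.
- For $n\le d/2$, a client of leverage $\ell$ forces $n\gtrsim d\ell$, however small $\delta/m$ is (see (9) below).

**Remark.** We do not treat the boundary case $n=n_\star$, which can occur only if $d$ divides $r(r+1)$. All our results assume isotropic Gaussian features. Theorem 5 is a limit statement and does not give a finite-$m$ version of (2).

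## A Proofs

### A.1 Additional Notation

Put $p=d-r$, $q=d-n$ and $k=n-r+1$. Let $U_\perp$ and $V_\perp$ complete $U$ and $V$ to orthogonal matrices, and let $P=I-VV^T$. We write $L_j$ for the row space of $X_j$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|W\|_{2,1}=\sum_j\|W_j\|$ is the sum of the column norms. Finally, $F=\chi_q^2/\chi_k^2$ is a ratio of independent chi-squared variables.

### A.2 Some useful results from previous work

**Fact 1** (optimality; see [CR09]). For convex $f$, the matrix $\Theta^\star$ minimizes $f$ under the constraints of (1) if and only if some $Y\in\partial f(\Theta^\star)$ has $Y_j\in L_j$ for all $j$. For the trace norm,

$$
\partial\|\Theta^\star\|_*=\{UV^T+U_\perp M:\ MV=0,\ \|M\|\le1\}.
$$

**Fact 2** (Wishart matrices [Mui82, vR88]). If $\Gamma\in\mathbb R^{q\times p}$ is standard Gaussian, $q\le p$, and $x$ is a unit vector, then $1/x^T(\Gamma\Gamma^T)^{-1}x\sim\chi^2_{p-q+1}$. For $s$ as in Section 4.3 and $n\ge r+4$,

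$$
\mathbb E s^{-1}=\frac1{n-r-1},\qquad \mathbb E s^{-2}=\frac{n-1}{(n-r)(n-r-1)(n-r-3)}.
$$

**Fact 3** (Gordon's inequality [Gor88, TOH15]). Let $X,g,h$ be independent and standard Gaussian, and let $S_1,S_2$ be nonempty closed sets of unit vectors. Then

$$
\mathbb P\Big(\min_{x\in S_1}\max_{y\in S_2}y^TXx\le0\Big)\le2\,\mathbb P\Big(\max_{y\in S_2}\langle g,y\rangle\le\max_{x\in S_1}\langle h,x\rangle\Big).
$$

Write $w(S)=\mathbb E\max_{x\in S}\langle h,x\rangle$. By Gaussian concentration, the right side is at most $2e^{-t^2/4}$ whenever $w(S_2)\ge w(S_1)+t$.

**Fact 4** ([vBE65]). Independent centered variables satisfy $\mathbb E|\sum_jT_j|^{3/2}\le2\sum_j\mathbb E|T_j|^{3/2}$.

We also use Gaussian concentration, Bernstein's inequality, nets, symmetrization and contraction in their standard forms. An $a\times b$ standard Gaussian matrix has expected norm at most $\sqrt a+\sqrt b$. All of these are in [Ver18].

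### A.3 Useful Lemmas

Define the local certificates

$$
z_j=\arg\min\{\|z\|:\ z\in\mathbb R^p,\ Uv_j+U_\perp z\in L_j\},
$$

and set

$$
Z=[z_1,\dots,z_m],\qquad Q=\frac1p\sum_j\|z_j\|^2,\qquad R=\max_j\|z_j\|.
$$

**Lemma 1.** *The $z_j$ exist almost surely and are independent and rotationally invariant. Moreover $\|z_j\|^2\sim\ell_jF$, so $\mathbb EQ=\Lambda$. If $Q>1$ or $R>1$, then (1) fails.*

*Proof.* The space $L_j^\perp$ is uniformly distributed and has dimension $q$. We may therefore represent it, in the basis $(U,U_\perp)$, as the row space of a standard Gaussian matrix $[B,\Gamma]$ with $\Gamma\in\mathbb R^{q\times p}$. The constraint on $z$ becomes $\Gamma z=-Bv_j$, where $Bv_j\sim N(0,\ell_jI_q)$ is independent of $\Gamma$. Hence

$$
z_j=-\Gamma^T(\Gamma\Gamma^T)^{-1}Bv_j.
$$

This vector is rotationally invariant, and Fact 2 gives the law of its length. Since $\mathbb EF=q/(k-2)$, we get $\mathbb EQ=\Lambda$.

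If $\Theta^\star$ is a solution, Fact 1 provides a matrix $M\in\mathbb R^{p\times m}$ with $\|M\|\le1$ and $\|M_j\|\ge\|z_j\|$ for all $j$. Then $R\le1$ and $pQ\le\|M\|_F^2\le p$. ∎

**Lemma 2.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, with probability at least $1-\eta$,*

$$
\|Z\|\le\sqrt Q+C_\eta R,\qquad \|ZV\|\le C_\eta R\sqrt{d/p}.
$$

*Proof.* Condition on the lengths and write $z_j=\|z_j\|o_j$. The $o_j$ are independent and uniform on the sphere, and $\sqrt p\,o_j$ is sub-Gaussian with an absolute constant. For a unit vector $x$,

$$
x^T(ZZ^T-QI)x=\sum_j\frac{\|z_j\|^2}{p}\big(p\langle x,o_j\rangle^2-1\big).
$$

Since $\sum_j\|z_j\|^4\le pQR^2$, Bernstein's inequality bounds the absolute value by $C(R\sqrt{Qu/p}+R^2u/p)$ with probability at least $1-2e^{-u}$. Take $u=p\log9+\log(4/\eta)$ and a union bound over a $1/4$-net. This proves the first claim with probability at least $1-\eta/2$.

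For unit vectors $x$ and $y$, the variable $x^TZVy$ is sub-Gaussian with variance proxy at most $C(R^2/p)\sum_j\langle v_j,y\rangle^2=CR^2/p$. A union bound over $9^{p+r}=9^d$ pairs of net points proves the second claim. ∎

The matrix $Z$ is not yet a certificate, because $ZV\ne0$. The next lemma shows that a small violation is harmless.

**Lemma 3.** *Suppose that $d\ell\le\eta^2(n-r)/512$. Outside an event of probability at most $\eta$, program (1) succeeds whenever*

$$
\|Z\|+\frac8\eta(\sqrt p+\sqrt m)\sqrt{\frac{\ell}{n-r}}\;\|ZV\|<1. \tag{7}
$$

*Proof.* Let $n'=n-r$. For all $M,W\in\mathbb R^{p\times m}$, splitting $W=WP+WVV^T$ gives

$$
\langle M,W\rangle\le\|M\|\,\|WP\|_*+\sqrt\ell\,\|MV\|\,\|W\|_{2,1}. \tag{8}
$$

Let $O_j\in\mathbb R^{n\times n'}$ be an orthonormal basis of the orthogonal complement of the range of $X_jU$, chosen as a function of $X_jU$. The rows $g_{ji}$ of the matrices $O_j^TX_jU_\perp$ are independent standard Gaussian vectors. Define the norm

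$$
\mathcal N(W)=(\sqrt p+\sqrt m)\|WP\|_*+\sqrt{2d\ell}\,\|W\|_{2,1}
$$

and the nonnegative variable

$$
T=\sup_{\mathcal N(W)\le1}\ \sum_{j,i}\Big(\sqrt{2/\pi}\,\|W_j\|-|\langle g_{ji},W_j\rangle|\Big).
$$

Symmetrization and contraction give $\mathbb ET\le2\sqrt{n'}\,\mathbb E\sup_{\mathcal N(W)\le1}\langle G,W\rangle$, where $G\in\mathbb R^{p\times m}$ is standard Gaussian. We have $\mathbb E\|G\|\le\sqrt p+\sqrt m$ and $\mathbb E\|GV\|\le\sqrt p+\sqrt r\le\sqrt{2d}$. So (8) yields $\mathbb ET\le4\sqrt{n'}$. By Markov's inequality, $T\le4\sqrt{n'}/\eta$ with probability at least $1-\eta$. We work on this event.

Let $\Delta=UB+U_\perp W\ne0$ satisfy $X_j\Delta_j=0$ for all $j$. Each $X_jU$ is almost surely injective, so $W\neq0$. Also $\langle g_{ji},W_j\rangle=0$ for all $j$ and $i$, and hence

$$
\sqrt{2/\pi}\;n'\|W\|_{2,1}\le\frac{4\sqrt{n'}}{\eta}\,\mathcal N(W).
$$

By hypothesis, the $\|W\|_{2,1}$ term on the right has coefficient at most $n'/4$. Moving it to the left gives

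$$
\|W\|_{2,1}\le\frac{8(\sqrt p+\sqrt m)}{\eta\sqrt{n'}}\,\|WP\|_*.
$$

In particular, $\|WP\|_*>0$.

Since $\Delta_j\perp L_j$, we have $\langle v_j,B_j\rangle=-\langle z_j,W_j\rangle$. Maximizing the subgradient inequality over the set in Fact 1 therefore gives

$$
\|\Theta^\star+\Delta\|_*-\|\Theta^\star\|_*\ge\|WP\|_*-\langle Z,W\rangle.
$$

The right side is positive by (8), the bound on $\|W\|_{2,1}$, and (7). ∎

The last lemma compares one client's random subspaces with circular cones. Fix $t>0$, and let $\rho_-=\sqrt n-1-2t$ and $\rho_+=\sqrt n+2t$. Define

$$
N(h)=\{x:\langle h,x\rangle\ge\rho_-\|x\|\},\qquad K(h)=\{0\}\cup\{z:\operatorname{dist}(h,\mathbb R_+z)\le\rho_+\}.
$$

Both are closed cones. The cone $K(h)$ is convex: it equals $\mathbb R^d$ if $\|h\|\le\rho_+$, and otherwise it equals $\{z:\langle h,z\rangle\ge(\|h\|^2-\rho_+^2)^{1/2}\|z\|\}$.

**Lemma 4.** *Let $X\in\mathbb R^{n\times d}$ and $h\in\mathbb R^d$ be standard Gaussian, and let $L$ be the row space of $X$.*

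*(a) For every closed cone $\mathcal D$,*

$$
\mathbb P(\mathcal D\cap\ker X\ne\{0\})\le\mathbb P(\mathcal D\cap N(h)\ne\{0\})+2e^{-t^2/4}.
$$

*(b) For every compact convex set $\mathcal C$ with $0\notin\mathcal C$,*

$$
\mathbb P(\mathcal C\cap L\ne\emptyset)\le\mathbb P(\mathcal C\cap K(h)\ne\emptyset)+2e^{-t^2/4}.
$$

*Proof.* We may assume $\mathcal D\ne\{0\}$ and $\mathcal C\ne\emptyset$. The unit sphere of $\mathbb R^n$ has width between $\sqrt n-1$ and $\sqrt n$.

(a) Let $S$ be the set of unit vectors in $\mathcal D$. If $w(S)\le\rho_-+t$, then Fact 3 bounds the left side by $2e^{-t^2/4}$. Otherwise, Gaussian concentration gives $\max_{x\in S}\langle h,x\rangle\ge\rho_-$ with probability at least $1-e^{-t^2/2}$. The right side is then at least one.

(b) Let $S$ be the set of unit vectors in the polar of the closed convex cone $\mathbb R_+\mathcal C$. It is nonempty because $\mathcal C$ can be separated from $0$. If $\mathcal C$ meets $L$, then $\min_{\|\alpha\|=1}\max_{x\in S}\langle X^T\alpha,x\rangle\le0$. When $w(S)\ge\sqrt n+t$, this event has probability at most $2e^{-t^2/4}$ by Fact 3. Otherwise, with probability at least $1-e^{-t^2/2}$,

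$$
\operatorname{dist}(h,\mathbb R_+\mathcal C)=\Big(\max_{x\in S}\langle h,x\rangle\Big)_+\le\rho_+.
$$

On this event $\mathcal C$ meets $K(h)$, so the right side is again at least one. ∎

### A.4 Proof of Theorem 1

By Lemma 1, $Q=p^{-1}\sum_j\ell_jF_j$, where the $F_j$ are independent copies of $F$. The weights sum to $r$, and $\ell\to0$. Truncating $F$ and applying Chebyshev's inequality shows that $Q\to\Lambda$ in probability, including when $\Lambda=\infty$.

**Failure.** If $n<n_\star$, then $\Lambda>1$, and Lemma 1 applies.

**Success.** If $n>n_\star$, then $\Lambda<1$ and $\mathbb EF<\infty$. For each $x>0$,

$$
\mathbb P(R^2>x)\le\sum_j\mathbb P(\ell_jF>x)\le\frac rx\,\mathbb E\big[F\,\mathbf 1\{F>x/\ell\}\big]\to0.
$$

Lemma 2 now gives $\|Z\|\le\sqrt\Lambda+o_P(1)$. The $z_j$ are independent and centered, so

$$
\mathbb E\|ZV\|_F^2=\sum_j\ell_j\,\mathbb E\|z_j\|^2\le\ell p\Lambda.
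$$

For fixed $\eta$, the second term of (7) is therefore $O_P(\ell\sqrt m)=O_P(\mu/\sqrt m)=o_P(1)$. Also $d\ell\to0$, so Lemma 3 applies for large $m$. The lower limit of the success probability is at least $1-\eta$, and $\eta$ is arbitrary. ∎

### A.5 Proof of Theorem 2

Put $D=rd/n$, so that $m_\star=D^{k/(k-2)}$. The hypotheses imply

$$
k\ge4,\qquad r\le\frac n2\le k\le n,\qquad p\ge q\ge\frac d2\ge4,\qquad \Lambda\le\frac1{1+\varepsilon},\qquad 2\le D\le m_\star\le D^2.
$$

> **Proof Outline**
>
> **Step 1.** Show that $Q$ is close to $\Lambda$.
>
> **Step 2.** Show that $R$ is small when $m\gg m_\star$.
>
> **Step 3.** Verify (7).
>
> **Step 4.** Show that $R>1$ when $m\ll m_\star$.

**Step 1.** Since $k\ge4$, the chi-squared moment formula gives $\mathbb EF^{3/2}\le C_0(q/k)^{3/2}$ for an absolute constant $C_0$. By Fact 4,

$$
\mathbb E|Q-\Lambda|^{3/2}\le C_1\sum_j(\ell_j/k)^{3/2}\le C_1\sqrt{\mu_0/m}.
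$$

Hence $Q\le(1+\varepsilon/2)^{-1}$ with probability at least $1-\eta$, once $m$ exceeds a constant depending on $\varepsilon,\eta,\mu_0$.

**Step 2.** The chi-squared density gives $\mathbb P(\chi_k^2\le y)\le(ey/k)^{k/2}$. Also $\mathbb E(\chi_q^2)^{k/2}\le(q+k)^{k/2}\le d^{k/2}$. Together these give $\mathbb P(F>u)\le(ed/(ku))^{k/2}$. For $m\ge m_\star$ and $x>0$, a union bound yields

$$
\mathbb P(R^2>x)\le m\Big(\frac{2e\mu_0D}{xm}\Big)^{k/2}
=\Big(\frac{2e\mu_0}{x}\Big)^{k/2}\Big(\frac{m_\star}{m}\Big)^{(k-2)/2}
\le\Big(\frac{4e^2\mu_0^2}{x^2}\cdot\frac{m_\star}{m}\Big)^{k/4}.
$$

For fixed $x$, this is at most $\eta$ once $m/m_\star$ exceeds a constant.

**Step 3.** We have $d\ell/(n-r)\le2\mu_0m_\star/m$, so the hypothesis of Lemma 3 holds when $m/m_\star$ is large. In that case

$$
(\sqrt p+\sqrt m)^2\frac{\ell}{n-r}\le\frac{2(d\ell+\mu_0r)}{n-r}\le2(1+\mu_0).
$$

On the event of Lemma 2, the left side of (7) is thus at most $\sqrt Q+C'R$, where $C'$ depends only on $\eta$ and $\mu_0$. Choose $x$ so that $C'\sqrt x<1-(1+\varepsilon/2)^{-1/2}$. Steps 1 and 2 then give success with probability at least $1-4\eta$. Replacing $\eta$ by $\eta/4$ proves the first claim.

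**Step 4.** Let $m\le cm_\star$, with $c\le1/(64e^2)$. By Lemma 1, it suffices to show that $\mathbb P(R\le1)\le\eta$. Markov's inequality, applied to a client of maximal leverage, gives

$$
\mathbb P(R\le1)\le\frac{\mathbb E[1/F]}{\ell}=\frac{k}{(q-2)\ell}\le\frac{4m}{D}. \tag{9}
$$

This settles the case $m\le\eta D/4$. In the remaining case $\eta D/4<m\le cD^2$, which forces $m>\eta^2/(16c)$.

At least $m/(2\mu_0)$ clients have $\ell_j\ge r/(2m)$. The Paley–Zygmund inequality gives $\mathbb P(\chi_q^2\ge q/2)\ge1/12$. With $y=rd/(8m)$, each of these clients therefore satisfies

$$
\mathbb P(\|z_j\|>1)\ge\tfrac1{12}\,\mathbb P(\chi_k^2<y).
$$

If $y\ge k$, then $m\,\mathbb P(\chi_k^2<y)\ge m/2\ge\eta^2/(32c)$. If $y<k$, then

$$
m\,\mathbb P(\chi_k^2<y)\ge\frac{m\,e^{-y/2}(y/2)^{k/2}}{\Gamma(k/2+1)}\ge m\Big(\frac{D}{8em}\Big)^{k/2}\ge(64e^2c)^{-k/4}\ge\frac1{64e^2c}.
$$

In both cases, $\sum_j\mathbb P(\|z_j\|>1)\ge\log(1/\eta)$ when $c$ is small enough. Independence of the $z_j$ gives $\mathbb P(R\le1)\le\eta$. ∎

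### A.6 Proof of Theorem 3

The function $\kappa$ is 1-Lipschitz in the Frobenius norm. Each of the events $\{\kappa\ge\omega+t\}$ and $\{\kappa\le\omega-t\}$ thus has probability at most $e^{-t^2/2}$. Take $H$ independent of the data.

**Success.** Let $\mathcal T=\{\Delta:\langle Y,\Delta\rangle\le0\text{ for all }Y\in\partial f(\Theta^\star)\}$. Call a list of closed cones $N_1,\dots,N_m$ *bad* if some nonzero $\Delta\in\mathcal T$ has $\Delta_j\in N_j$ for all $j$. If the program does not succeed, then the list $(\ker X_j)_j$ is bad.

We replace $\ker X_j$ by $N(h_j)$ for one $j$ at a time. Condition on the other cones, and consider the closed cone

$$
\mathcal T_j=\{\Delta\in\mathcal T:\ \Delta_i\in N_i\text{ for all }i\ne j\}.
$$

If $\mathcal T_j=\{0\}$, or if $\mathcal T_j$ contains a nonzero $\Delta$ with $\Delta_j=0$, then badness does not depend on $N_j$. Otherwise the cone $\mathcal D=\{\Delta_j:\Delta\in\mathcal T_j\}$ is closed, because it is generated by a compact set that avoids zero. The list is then bad exactly when $\mathcal D\cap N_j\ne\{0\}$. By Lemma 4(a), each replacement lowers the probability of badness by at most $2e^{-t^2/4}$.

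We claim that the final list $(N(h_j))_j$ is not bad when $\kappa(H)<\rho_-$. In that case there is a subgradient $Y$ with $h_j=b_jY_j+e_j$, where $b_j\ge0$ and $\|e_j\|<\rho_-$. Every nonzero $\Delta_j\in N(h_j)$ satisfies

$$
b_j\langle Y_j,\Delta_j\rangle\ge(\rho_--\|e_j\|)\,\|\Delta_j\|>0.
$$

So any nonzero $\Delta$ with columns in these cones has $\langle Y,\Delta\rangle>0$ and lies outside $\mathcal T$. This proves the claim.

Since $\rho_-\ge\omega+t$, the probability of not succeeding is at most $2me^{-t^2/4}+e^{-t^2/2}$.

**Failure.** Call a list of closed convex cones $K_1,\dots,K_m$ *feasible* if some $Y\in\partial f(\Theta^\star)$ has $Y_j\in K_j$ for all $j$. By Fact 1, $\Theta^\star$ is a solution exactly when $(L_j)_j$ is feasible.

We replace $L_j$ by $K(h_j)$ for one $j$ at a time. Given the other cones, the set

$$
\mathcal C=\{Y_j:\ Y\in\partial f(\Theta^\star),\ Y_i\in K_i\text{ for all }i\ne j\}
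$$

is compact and convex, and it does not contain zero. The list is feasible exactly when $\mathcal C$ meets $K_j$. By Lemma 4(b), each replacement lowers the probability of feasibility by at most $2e^{-t^2/4}$.

If the final list is feasible, then $\kappa(H)\le\rho_+\le\omega-t$. Hence $\Theta^\star$ is a solution with probability at most $2me^{-t^2/4}+e^{-t^2/2}$. ∎

### A.7 Proof of Theorem 4

Put $\nu=\delta/m$, and note that $\nu\ge r\gg\log m$. All error terms below are uniform in $j$ and hold with probability tending to one.

> **Proof Outline**
>
> **Step 1.** Build a subgradient by clipping singular values.
>
> **Step 2.** Show that the residual is spread evenly over the clients, which bounds $\kappa$ from above.
>
> **Step 3.** Use the same residual to bound $\kappa$ from below.

**Step 1.** Write $a_j=U^Th_j$, $B=U_\perp^THV$ and $G=U_\perp^THV_\perp$. These are independent and standard Gaussian. Let $u_j$ be the $j$th row of $V_\perp$, so that $\|u_j\|^2=1-\ell_j$. In the basis $(U,U_\perp)$,

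$$
h_j=(a_j,\ Bv_j+Gu_j).
$$

Let $J$ be the minimum in (4) for the singular values of $G$, and let $\tau$ attain it. Then

$$
r\tau=\sum_i(s_i-\tau)_+,\qquad 0<\tau<s_1=O(\sqrt m). \tag{10}
$$

The function $\sqrt J$ is 1-Lipschitz in $G$, and $\mathbb EJ=\delta\to\infty$. Hence $J=(1+o(1))\delta$.

Split $G=G_1+G_2$, where $G_1$ and $G_2$ have the singular vectors of $G$ and singular values $\min(s_i,\tau)$ and $(s_i-\tau)_+$ respectively. Then $Y=UV^T+U_\perp G_1V_\perp^T/\tau$ is a subgradient. With $E=H-\tau Y$, we have

$$
\tau Y_j=(\tau v_j,\ G_1u_j),\qquad E_j=(a_j-\tau v_j,\ Bv_j+G_2u_j).
$$

**Step 2.** Let $M$ be either $G_2^TG_2$ or $G_1^TG_2$. Both are positive semidefinite with norm $O(m)$. Both have trace at most $J$, since (10) gives $\operatorname{tr}(G_1^TG_2)=r\tau^2$.

Condition on the singular values of $G$. By rotational invariance, $u_j^TMu_j$ has the law of $(1-\ell_j)\,g^TMg/\|g\|^2$, with $g\in\mathbb R^{m-r}$ an independent standard Gaussian vector. Our hypotheses give $(1-\ell_j)/(m-r)=(1+o(1))/m$. Bernstein's inequality and a union bound over $j$ then yield

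$$
u_j^TMu_j=(1+o(1))\frac{\operatorname{tr}M}{m}+O\big(\sqrt{\nu\log m}+\log m\big)=\frac{\operatorname{tr}M}{m}+o(\nu).
$$

Chi-squared tail bounds and the balance condition give

$$
\|a_j\|^2=r+o(\nu),\qquad \|Bv_j\|^2=\frac{pr}{m}+o(\nu),\qquad \tau^2\ell_j=\frac{r\tau^2}{m}+o(\nu).
$$

Given $G$, the cross terms $\tau\langle a_j,v_j\rangle$, $\langle Bv_j,G_1u_j\rangle$ and $\langle Bv_j,G_2u_j\rangle$ are centered Gaussian. Their variances are at most $\tau^2\ell_j$, $\tau^2\ell_j$ and $\|G_2u_j\|^2$, all of which are $O(\nu)$. So the cross terms are $O(\sqrt{\nu\log m})=o(\nu)$. Adding up,

$$
\|E_j\|^2=\frac Jm+o(\nu),\qquad \langle\tau Y_j,E_j\rangle=-\frac{r\tau^2}{m}+\frac{\operatorname{tr}(G_1^TG_2)}{m}+o(\nu)=o(\nu).
$$

Thus $\|E_j\|^2$ and $\langle h_j,E_j\rangle$ both equal $(1+o(1))\nu$. In particular, $\kappa(H)\le\max_j\|E_j\|=(1+o(1))\sqrt\nu$.

**Step 3.** Let $\zeta=\sum_j\langle a_j,v_j\rangle\sim N(0,r)$, and put $\Delta=E-(\zeta/r)UV^T$. This correction changes $\|E_j\|$ and $\langle h_j,E_j\rangle$ by $o(1)$, because $|\langle a_j,v_j\rangle|=O(\sqrt{\log m})$ and $r\gg\log m$. By Fact 1 and (10), every subgradient $Y'$ satisfies

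$$
\langle Y',\Delta\rangle\le-r\tau+\|G_2\|_*=0.
$$

So some $j$ has $\langle Y'_j,\Delta_j\rangle\le0$. For that $j$,

$$
\operatorname{dist}(h_j,\mathbb R_+Y'_j)\ge\frac{\langle h_j,\Delta_j\rangle}{\|\Delta_j\|}=(1+o(1))\sqrt\nu.
$$

We conclude that $\kappa(H)/\sqrt\nu\to1$ in probability. Since $\kappa(H)-\omega=O_P(1)$, also $\omega/\sqrt\nu\to1$. Theorem 3 with $t=3\sqrt{\log m}=o(\sqrt\nu)$ completes the proof. ∎

### A.8 Proof of Theorem 5

**Reduction to one client.** We use the variational form of the trace norm, as in [AEP08]:

$$
\lambda\sqrt m\,\|\Theta\|_*=\min_{BC=\Theta,\ B\in\mathbb R^{d\times d}}\ \tfrac12\big(\lambda^2m\|B\|_F^2+\|C\|_F^2\big).
$$

Substitute this into (5), minimize over $C$, and set $\Omega=BB^T$. Every solution then has the form $\hat\theta_j=\hat\Omega X_j^T(I+X_j\hat\Omega X_j^T)^{-1}y_j$, where $\hat\Omega$ minimizes

$$
\Psi_m(\Omega)=\frac1m\sum_jy_j^T(I+X_j\Omega X_j^T)^{-1}y_j+\lambda^2\operatorname{tr}\Omega\qquad\text{over }\Omega\succeq0.
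$$

Since $\lambda^2\operatorname{tr}\hat\Omega\le\Psi_m(0)$, the minimizers eventually lie in a fixed compact set almost surely. On that set the summands are continuous in $\Omega$ and bounded by $\|y_j\|^2$. The uniform law of large numbers gives $\Psi_m\to\Psi:=\mathbb E\Psi_1$ uniformly.

The function $\Psi$ is strictly convex. Indeed, $\mathbb E[yy^T\mid X]\succeq\sigma^2I$, the map $K\mapsto\operatorname{tr}(M(I+K)^{-1})$ is strictly convex for $M\succ0$, and distinct matrices $\Omega$ give distinct $X\Omega X^T$ almost surely. Hence $\hat\Omega$ converges almost surely to the unique minimizer of $\Psi$.

**The minimizer.** We show that it is $aUU^T$. Dropping the client index, we have

$$
\nabla\Psi(\Omega)=\lambda^2I-\mathbb E[X^T\alpha\alpha^TX],\qquad \alpha=(I+X\Omega X^T)^{-1}y.
$$

At $\Omega=aUU^T$, the vector $\alpha=(I+aAA^T)^{-1}y$ is independent of $XU_\perp$. By this independence and rotational invariance, the gradient in the basis $(U,U_\perp)$ is block diagonal, with blocks

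$$
(\lambda^2-\phi(a))I_r\qquad\text{and}\qquad(\lambda^2-\mathbb E\|\alpha\|^2)I_p.
$$

The function $\phi$ is continuous and decreases to zero. So the first block is positive semidefinite, and it vanishes if $a>0$.

For the second block, note that $s^2/(1+as)^2$ increases in $s$ while $s^{-i}$ decreases. Chebyshev's association inequality and $\phi(a)\le\lambda^2$ give

$$
\beta^2\,\mathbb E\frac{s^{2-i}}{(1+as)^2}\le\lambda^2\,\mathbb E s^{-i},\qquad i=1,2. \tag{11}
$$

By (11) with $i=1$, Fact 2 and $\lambda\ge\lambda_0$,

$$
\mathbb E\|\alpha\|^2\le\sigma^2n+r\beta^2\,\mathbb E\frac{s}{(1+as)^2}\le\sigma^2n+\frac{\lambda^2r}{n-r-1}\le\lambda^2.
$$

The gradient is therefore positive semidefinite and orthogonal to $aUU^T$. These are the optimality conditions over $\Omega\succeq0$, and the convergence of each $\hat\theta_j$ follows.

**Bias and variance.** A client's squared error is continuous in $\Omega$ and has an integrable envelope on compact sets. By the uniform law of large numbers, the average error converges to its expectation at $aUU^T$. There the error vector is $U(I+aA^TA)^{-1}(aA^T\xi-c)$, whose mean squared norm is $\mathcal R(\beta)$.

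By (11) with $i=2$,

$$
\mathcal R(\beta)\le r\lambda^2\,\mathbb Es^{-2}+r\sigma^2\,\mathbb Es^{-1}.
$$

As $\beta\to\infty$, the equation $\phi(a)=\lambda^2$ forces $a\to\infty$ and $\beta/a\to\lambda$. Dominated convergence then shows that $\mathcal R(\beta)$ tends to this upper bound. Substituting $\lambda=\lambda_0$ and the moments in Fact 2 gives (6). ∎
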